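\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent\underline{\bf #1}\par\nopagebreak\smallskip}

\title{Invariant Integration over the Unitary Group\\ by a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aubert and Lam proposed that the integral of a monomial over $U(n)$ can be
computed recursively from two facts, unitarity and the invariance of the Haar
measure. We give a short proof, valid for every $n$ and every degree.
Invariance is differentiated once and a single unitarity sum is taken. The
outcome is one explicit recursion which always terminates. The proof needs no
characters, no Gaussian integrals, no decomposition of the measure, and no
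linear system. The known formulas for the fan, $Z$ and $X$ integrals follow in
a few lines each, and the same idea gives the monomial integrals over a
hypersphere.
\end{abstract}

\section{Introduction}

Averages of the form
\[
\int (dU)\ U^*_{i_1j_1}\cdots U^*_{i_pj_p}\,U_{k_1l_1}\cdots U_{k_ql_q}
\]
over $n\times n$ unitary matrices occur in lattice gauge theory, in matrix
models, and in quantum transport. Representation theory expresses them as sums
over permutations and characters \cite{Sam,CS}. The central assertion of
Aubert and Lam \cite{AL} is that they can instead be computed recursively from
unitarity and the invariance of $dU$ alone. They carried this out for the fan
and $Z$ integrals and for degrees up to three, and they found a recursion for
the $X$ integrals. Each family has its own chain of relations, and no rule is
given which ends for an arbitrary monomial. Their `invariant method' was
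developed further in \cite{AL2}, and adapted to $O(n)$ in \cite{Br}.

Three other recursive methods are available. The orthogonality relations
\cite{Wei,Sam,CM1} couple integrals of the same degree, so a linear system has
to be solved; in \cite{CM1} they are derived for $n\ge p$, with the expansion
over permutations as input. Gorin and L\'opez \cite{GL}, following \cite{Gor},
integrate out one whole column at a time (see also \cite{CK}). They write the
measure with delta functions, and pass through Fourier and Gaussian integrals.
Collins and Matsumoto \cite{CM2} factor $U$ into independent reflections, whose
moments they obtain from a hypergeometric sum. The last two methods work in
every degree, but both start from an explicit description of the measure.

The purpose of this paper is to prove the assertion of \cite{AL} for all
monomials and all $n\ge1$, with no more input than it allows. The result is the
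recursion \eqref{main}. Its proof consists of the product rule, followed by one
unitarity sum.

The ingredients have a history. The differentiated form of invariance is the
standard Ward, or Schwinger--Dyson, identity (see for example \cite{MS}).
Moving a pair of factors to an unused column, and then summing over that
column, is how the $X$ integrals are treated in \cite{AL}. Working on the last
column first is the idea of \cite{Gor,GL}, and \eqref{main} reproduces the
formula of \cite{GL} when it is iterated. What is offered here is therefore a
simpler proof, and not new values of the integrals.

The idea is tried on the hypersphere in Sec.~II. The complete proof for $U(n)$
is contained in Secs.~III\,A and III\,B, which can be read by themselves. The
explicit results of \cite{AL} are recovered in Secs.~III\,C to III\,E.
Appendix A makes the comparison with the column method.

\section{Monomials on a Hypersphere}

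In this section $\av{g}$ is the rotationally invariant average of $g$ over the
sphere $\sum_{b=1}^nx_b^2=1$, with $n\ge2$, and
$\partial_b=\partial/\partial x_b$.

\subsection{Standard methods}

A monomial can be averaged in spherical coordinates, by comparison with a
Gaussian integral \cite{Fo}, or with the divergence theorem \cite{Ba}. In
\cite{AL} a finite rotation is expanded to all orders, which relates every
monomial to a power of one coordinate, and a second argument evaluates that
power.

\subsection{First-order invariance}

The first order of the rotation is enough. Differentiating with respect to the
angle in the $x_ix_b$ plane gives $\av{x_i\partial_bg}=\av{x_b\partial_ig}$,
which is trivially true for $b=i$ as well. Put $g=x_bf$, where $f$ is a
monomial of degree $d$, and sum over $b$. The left side becomes
$(n+d)\av{x_if}$. Since $\sum_bx_b^2=1$, the right side becomes
$\av{x_if}+\av{\partial_if}$. We arrive at an identity familiar from the
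divergence theorem,
\begin{equation}
(n+d-1)\av{x_if}=\av{\partial_if}.\label{sphere}
\end{equation}
Each use of \eqref{sphere} lowers the power of $x_i$ by two. An odd power
eventually gives zero, and even powers give
\begin{equation}
\av{x_1^{2m_1}\cdots x_t^{2m_t}}
=\frac{\prod_{l=1}^t(2m_l-1)!!}{n(n+2)\cdots(n+2p-2)},
\qquad p=\sum_{l=1}^tm_l ,
\end{equation}
for $t\le n$, with $(-1)!!=1$. This is the closed expression of \cite{AL}.

\section{Monomials on the Unitary Group}

From now on $\av{g}=\int(dU)\,g$, with $\av{1}=1$. Here $g$ is a polynomial in
the elements $U_{ij}$ and their complex conjugates $U^*_{ij}$, which count as
independent variables in partial derivatives. The two inputs are unitarity,
\begin{equation}
\sum_{b=1}^nU_{ib}U^*_{jb}=\delta_{ij},\label{uni}
\end{equation}
and the invariance of $\av{g}$ under $U\to UV$, for every $V\in U(n)$.

\subsection{A relation from invariance}

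For any two columns $k$ and $b$, equal or not,
\begin{equation}
\sum_j\av{U_{jk}\frac{\partial g}{\partial U_{jb}}}
=\sum_j\av{U^*_{jb}\frac{\partial g}{\partial U^*_{jk}}}.\label{ward}
\end{equation}
To see this, take $V=e^{\xi H}$ with $H^\dagger=-H$, and differentiate with
respect to the real parameter $\xi$ at $\xi=0$. The derivative of $U_{jb}$ is
$\sum_kU_{jk}H_{kb}$, and that of $U^*_{jk}$ is $-\sum_bU^*_{jb}H_{kb}$. Hence
$\sum_{k,b}H_{kb}D_{kb}=0$, where $D_{kb}$ is the difference of the two sides
of \eqref{ward}. Anti-Hermitian matrices span all matrices over $\mathbb C$, so
every $D_{kb}$ vanishes.

If $g$ is a monomial and $b=k$, the two sides of \eqref{ward} are $\av{g}$
times the number of factors $U$, respectively $U^*$, taken from column $k$.
We call the column {\it balanced} if these two numbers agree. A monomial with
an unbalanced column thus has integral zero.

\subsection{The recursion from unitarity}

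\head{the theorem}

{\it Let $n\ge1$, let $M\ne1$ be a monomial of any degree, and let $k$ be the
largest column index in $M$. If column $k$ is unbalanced, then $\av{M}=0$.
Otherwise it supplies $m\ge1$ factors $U$ and $m$ factors $U^*$. Choose any one
of the former, and write $M=U_{ik}f$. Then
\begin{equation}
\boxed{\ \av{M}=\frac1{n-k+m}\sum_j
\av{P_{ij}\,\frac{\partial f}{\partial U^*_{jk}}},\qquad
P_{ij}=\delta_{ij}-\sum_{b<k}U_{ib}U^*_{jb}.\ }\label{main}
\end{equation}
Together with $\av{1}=1$, these rules evaluate every monomial integral in
finitely many steps.}

\head{the proof}

The unbalanced case was settled above. In the balanced case,
\begin{equation}
\sum_j\av{U_{ib}U^*_{jb}\frac{\partial f}{\partial U^*_{jk}}}=
\begin{cases}m\av{M},&b=k,\\ \av{M},&b>k.\end{cases}\label{two}
\end{equation}
The first line counts the factors $U^*$ in column $k$. The second line is
\eqref{ward} for $g=U_{ib}f$, because $f$ contains nothing from column $b$.
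Now sum \eqref{two} over $b=k,\dots,n$. The right side adds up to
$(n-k+m)\av{M}$. On the left, $\sum_{b\ge k}U_{ib}U^*_{jb}=P_{ij}$ by
\eqref{uni}. Since $n-k+m\ge1$, this proves \eqref{main}.

Every monomial on the right of \eqref{main} arises from $M$ by deleting a pair
$U_{ik}U^*_{jk}$, or by moving that pair to a column $b<k$. Either operation
lowers the sum of the column indices of all the factors, so the recursion
terminates. \hfill$\square$

\medskip
The argument does not require an unused column to exist. If $k=n$, the second
line of \eqref{two} is simply absent. Note also that invariance is deliberately
not applied to the terms with $b<k$. Doing so would bring back monomials with
the same column indices as $M$, and lead to a linear system as in the
orthogonality relations. Left as they are, those terms are already smaller
than $M$.

\subsection{Direct integrals}

The rest of this section consists of applications. We write
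$(a)_m=a(a+1)\cdots(a+m-1)$, with $(a)_0=1$, and assume that $n$ is at least as
large as every index displayed. To shorten the calculations we also use the
invariance of $dU$ under transposition, and under permutations of the rows or
of the columns.

One special case of \eqref{main} will be needed repeatedly. If the polynomial
$A$ involves only columns $b<k$, then
\begin{equation}
\av{A\,(U_{ik}U^*_{jk})^m}=\frac{m!}{(n-k+1)_m}\av{A\,P_{ij}^{\,m}}.\label{line}
\end{equation}
Indeed, one step replaces a pair $U_{ik}U^*_{jk}$ by $P_{ij}$ and supplies the
factor $m/(n-k+m)$. The new $P_{ij}$ can be absorbed into $A$, and the step
repeated.

\head{the fan integrals}

For a single column, or equivalently a single row,
\begin{equation}
F(m_1,\dots,m_t)\equiv\av{\prod_{l=1}^t|U_{l1}|^{2m_l}}
=\frac{m_1!\cdots m_t!}{(n)_p},\qquad p=\sum_lm_l.\label{fan}
\end{equation}
Here $k=1$ and $P_{ij}=\delta_{ij}$. So \eqref{main} lowers any positive $m_l$
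by one and supplies the factor $m_l/(n+p-1)$, and \eqref{fan} follows by
induction.

The fan relation of \cite{AL} allows other factors to be present. If $A$
involves none of the distinct columns $b_1,\dots,b_t$, then
\begin{equation}
\av{A\prod_{l=1}^t|U_{ib_l}|^{2m_l}}
=\frac{m_1!\cdots m_t!}{p!}\av{A\,|U_{ib_1}|^{2p}}.\label{fanrel}
\end{equation}
For two columns $k\ne b$ absent from $A$, let
$h_{\alpha,\beta}=A|U_{ik}|^{2\alpha}|U_{ib}|^{2\beta}$. With
$g=U_{ib}U^*_{ik}h_{\alpha,\beta}$, eq.~\eqref{ward} reads
$(\beta+1)\av{h_{\alpha+1,\beta}}=(\alpha+1)\av{h_{\alpha,\beta+1}}$. Thus
$\av{h_{\alpha,\beta}}/(\alpha!\,\beta!)$ depends only on $\alpha+\beta$.
Merging the columns two at a time gives \eqref{fanrel}.

\head{the $Z$ integrals}

For $n\ge2$,
\begin{equation}
Z(m_1,m_2,m_3)\equiv\av{|U_{21}|^{2m_1}|U_{11}|^{2m_2}|U_{12}|^{2m_3}}
=\frac{m_1!\,m_2!\,m_3!\,(n-1)_{m_1+m_3}}
{(n-1)_{m_1}(n-1)_{m_3}(n)_{m_1+m_2+m_3}}.\label{Z}
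\end{equation}
In \cite{AL} this is the solution of a recursion in two of the exponents.
It can be had without solving anything. Put $w=1-|U_{11}|^2$ and
$c_m=m!/(n-1)_m$. By \eqref{line} with $k=2$, the factor $|U_{12}|^{2m}$ may be
replaced by $c_mw^m$ whenever all other factors lie in column 1. Apply this to
$|U_{12}|^{2m_3}$, transpose, and apply it again:
\[
Z(m_1,m_2,m_3)=c_{m_1}c_{m_3}\av{|U_{11}|^{2m_2}w^{m_1+m_3}}
=\frac{c_{m_1}c_{m_3}}{c_{m_1+m_3}}\,F(m_2,m_1+m_3).
\]
The last step is the same replacement read backwards. Inserting \eqref{fan}
gives \eqref{Z}. Related rules for shifting exponents in $O(n)$ integrals
appear in \cite{BCS}.

\subsection{Exchange integrals of low degree}

Let $E=U^*_{11}U^*_{22}U_{12}U_{21}$. If $A$ involves only column 1, then
\eqref{line} gives $\av{AE}=-\av{A|U_{11}U_{21}|^2}/(n-1)$. By \eqref{fan},
\begin{equation}
\av{E}=-\frac1{(n-1)_3},\qquad
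\av{|U_{11}|^2E}=-\frac2{(n-1)_4},\qquad
\av{|U_{31}|^2E}=-\frac1{(n-1)_4}.
\end{equation}
The other values of degree three listed in \cite{AL}, two of them direct, take
one step each. For $n\ge3$, after combining terms which differ by a relabeling,
\begin{align}
\av{|U_{11}U_{31}U_{22}|^2}&=\frac{F(1,1)-F(1,1,1)}{n-1}
 =\frac1{(n-1)n(n+2)},\nonumber\\
\av{|U_{11}U_{22}U_{33}|^2}&=\frac{Z(1,0,1)-2\av{|U_{11}U_{31}U_{22}|^2}}{n-2}
 =\frac{n^2-2}{(n-2)_5},\nonumber\\
\av{|U_{33}|^2E}&=\frac{\av{E}-2\av{|U_{31}|^2E}}{n-2}
 =-\frac n{(n-2)_5},\nonumber\\
\av{U^*_{11}U^*_{22}U^*_{33}U_{12}U_{23}U_{31}}&=-\frac{2\av{|U_{31}|^2E}}{n-2}
 =\frac2{(n-2)_5}.
\end{align}

\subsection{The $X$ integrals}

For $n\ge2$, the general integral over a $2\times2$ block is
\[
X(r,s,t,u|r',s',t',u')=\av{(U^*_{12})^r(U^*_{22})^s(U^*_{21})^t(U^*_{11})^u\,
U_{12}^{r'}U_{22}^{s'}U_{21}^{t'}U_{11}^{u'}}.
\]
We may assume $r+s=r'+s'$, since it vanishes otherwise. If $r'\ge1$, then
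\eqref{main} with $k=2$ and $i=1$ reads
\begin{align}
(n-2+r+s)\,X(r,s,t,u|r',s',t',u')
={}&r\,X(r-1,s,t,u|r'-1,s',t',u')\nonumber\\
&-r\,X(r-1,s,t,u+1|r'-1,s',t',u'+1)\nonumber\\
&-s\,X(r,s-1,t+1,u|r'-1,s',t',u'+1),\label{X}
\end{align}
where terms with a zero coefficient are omitted. If $s'\ge1$, the choice $i=2$
gives the same relation with the two rows interchanged. The six-term recursion
of \cite{AL} is $r'$ times the first relation plus $s'$ times the second.

When $s=r'=0$, eq.~\eqref{line} applies, with $P_{21}=-U_{21}U^*_{11}$.
For $t\ge m$ it gives
\begin{equation}
X(m,0,t,u|0,m,t-m,u+m)=(-1)^mc_m\,F(t,u+m)
=\frac{(-1)^m\,m!\,t!\,(u+m)!}{(n-1)_m\,(n)_{t+u+m}}.
\end{equation}
The two exchange families evaluated in \cite{AL} are the case $m=1$ and its
complex conjugate.\footnote{For $t,u\ge1$ the conjugate is
$X(0,1,t-1,u|1,0,t,u-1)=-F(t,u)/(n-1)$. The preprint of \cite{AL} has
$F(t+1,u)$ at this place. This is a misprint, as the case $t=u=1$, which is
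$\av{E}$, shows.}

\section{Conclusion}

Every monomial integral over $U(n)$, in every dimension and degree, is
evaluated by the balance condition and the single recursion \eqref{main}.
Invariance is needed only to first order, and unitarity only once per step.
The separate arguments of \cite{AL} for the fan, $Z$, exchange and $X$
integrals become instances of this one rule.

\appendix
\section{The Column Method}

Let $A$ involve only columns $b<k$. An entire column can be removed by the
formula
\begin{equation}
\av{A\prod_{a=1}^mU_{i_ak}U^*_{j_ak}}
=\frac1{(n-k+1)_m}\sum_{\sigma\in S_m}
\av{A\prod_{a=1}^mP_{i_aj_{\sigma(a)}}}.\label{col}
\end{equation}
This follows from \eqref{main} by induction on $m$. One step pairs $i_m$ with
each $j_a$ in turn and divides by $n-k+m$, and the factor $P_{i_mj_a}$ is
absorbed into $A$. Multiplying out the $P$'s turns \eqref{col} into the
multiple sum derived in Sec.~4.2 of \cite{GL}.

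The shortest other route to \eqref{col} that we know is the probabilistic form
of that derivation, which is folklore. It rests on four facts. Given the first
$k-1$ columns, column $k$ is uniform on the unit sphere in the range of the
projector $P$. A standard complex Gaussian vector in that range is such a
uniform vector times an independent radius. The $2m$th moment of the radius is
a gamma integral, equal to $(n-k+1)_m$. Finally, Wick's theorem gives the
Gaussian moments as a sum over $\sigma$. None of these facts is used in
Sec.~III. Their combined effect is produced by the two lines of \eqref{two}.

\end{document}
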